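# The statistical price of explicit sparsity control under nonnegativity and sum-to-one constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparse recovery; Nonnegative; Sum-to-one; Sparse index tracking; Minimax excess risk

**Abstract.** Least squares under sparsity, nonnegativity and sum-to-one constraints is used to select a small portfolio that should track an index on future days. We determine how well a portfolio limited to $K$ of $n$ assets, learned from $m$ bounded i.i.d. observations, can compete out of sample with the best portfolio of $S\le K$ assets. For fixed $S$ and $K$, $n\ge 6K$ and $m\ge\log n$, the minimax excess risk has order $(\log n/m)^{\alpha}$, where $\alpha=1/2$ for $K=S$, $\alpha=2/3$ for $S<K<2S$, and $\alpha=1$ for $K\ge2S$. Thus one spare asset improves the exponent, and the fast rate needs exactly $S$ spare assets. This remains true when the index is itself a known portfolio of the assets. When $n$ exceeds a fixed power of $2S$ and $m\ge S^2\log(en/S)$, we find the minimax excess risk up to absolute constants, jointly in $m,n,S,K$. It is attained, without tuning parameters, by solving the constrained least squares problem exactly twice. The lower bound uses a market built from expander codes. The results are statistical and do not remove the NP-hardness of the fitting problem.

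## 1. Introduction

Many regression problems ask for a few nonnegative weights that add up to one. In index tracking the weights are shares of capital [1,2], and in hyperspectral unmixing they are abundances [3]. A fund manager has a hard limit on the number of holdings, and is judged on days that were not used for fitting. This paper determines what that limit costs in prediction error.

### 1.1. Prior art

Let $\Delta=\{\mathbf x\in\mathbb R^n:\mathbf x\ge0,\ \mathbf 1^T\mathbf x=1\}$ and $\mathcal C_S=\{\mathbf x\in\Delta:\|\mathbf x\|_0\le S\}$. Sparse recovery under nonnegativity and sum-to-one constraints (SR-NS) is the problem

$$\min_{\mathbf x\in\mathcal C_S}\|\mathbf A\mathbf x-\mathbf y\|_2^2 .\tag{1}$$

Penalty methods control the sparsity indirectly [2]. Li, Leung and So [1] argue for prescribing it explicitly, and apply projected gradient descent to (1). The projection onto $\mathcal C_S$ appears earlier in [4]. The experiments in [1] measure tracking error on test days, while its theory concerns the training objective.

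Test error is studied in the theory of aggregation [5]. Suppose that the rows of $(\mathbf A,\mathbf y)$ are $m$ independent copies of $(\mathbf a,y)\in[-1,1]^{n+1}$, and let

$$R(\mathbf x)=\mathbb E(\mathbf a^T\mathbf x-y)^2,\qquad \ell=\frac{\log(en/S)}m .$$

If the output is unrestricted and $S^2\ell\le1$, the optimal excess of $R$ over its minimum on $\mathcal C_S$ has order $S\ell$ [6,7]. Rules confined to a nonconvex comparison class can suffer the slower order $m^{-1/2}$ [8].

The effect of a limit on the output is understood for $S=1$. Selecting one column costs $\sqrt{\log n/m}$ [9], and mixing two achieves $\log n/m$ [10–12]. Audibert's star estimator [10] mixes two members of the comparison class and has fast rates for general classes [13]. On $\mathcal C_S$ it uses $2S$ assets. Alternatively, Maurey's sampling argument [14] thins any portfolio to $K$ assets. Its cost $O(1/K)$ does not vanish as $m$ grows.

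### 1.2. Motivations and contributions

These results leave open whether the number of holdings must really be doubled, and what a smaller allowance can buy. To our knowledge, the range $S<K<2S$, which is empty for $S=1$, has not been treated. For $1\le S\le K\le n$, define

$$\mathcal E(S,K)=\inf_{\hat{\mathbf x}}\ \sup_P\Big[\mathbb E R(\hat{\mathbf x})-\min_{\mathcal C_S}R\Big].\tag{2}$$

The infimum is over all rules, possibly randomized, with values in $\mathcal C_K$. The supremum is over all laws on $[-1,1]^{n+1}$. Our main theorem compares (2) with

$$\Psi=S\ell+\Big(2-\frac KS\Big)_+\min\Big\{\ell^{1/2},\ \Big(\frac{S^2\ell^2}{K-S}\Big)^{1/3}\Big\},\tag{3}$$

where the second entry of the minimum is $+\infty$ if $K=S$. The contributions are as follows.

- (i) We prove that $\mathcal E(S,K)$ equals $\Psi$ up to absolute constants for every $K\ge S$, provided that $S^2\ell\le1$ and $n$ exceeds a fixed power of $2S$. For $K\le(2-\varepsilon)S$, it is enough that $n/S$ exceed a constant depending on $\varepsilon$ (Theorem 2).
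- (ii) The upper bound is attained by two exact solutions of problems of the form (1). It also holds with exponentially high probability (Theorem 1).
- (iii) For $K\le(2-\varepsilon)S$, the second problem can be replaced by $K-S$ Frank–Wolfe steps, at the cost of a factor $O(1/\varepsilon)$ (Theorem 3).
- (iv) For fixed $S,K$, $n\ge6K$ and $m\ge\log n$, the exponents are $1/2$, $2/3$ and $1$, even if the index is a known portfolio of the $n$ assets (Theorem 4).

The exponents $1/2$ and $1$ are to be expected from [6–13]. The intermediate regime, the necessity of $2S$ assets for $S\ge2$, and the joint rate (3) are new.

Section 2 gives the method and proves its optimality. Section 3 treats exact index tracking, and Section 4 concludes. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. Algorithm development

### 2.1. Proposed method

The method fits $S$ assets to the index. It then fits up to $K$ assets to the average of the index and the first fit.

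---

**Algorithm 1** Two-stage SR-NS.

**Input:** $\mathbf A$, $\mathbf y$, $S$ and $K\ge S$.

1. Compute $\tilde{\mathbf x}\in\arg\min_{\mathbf x\in\mathcal C_S}\|\mathbf A\mathbf x-\mathbf y\|_2^2$.
2. Compute $\hat{\mathbf x}\in\arg\min_{\mathbf x\in\mathcal C_{\min(K,2S)}}\|\mathbf A\mathbf x-\tfrac12(\mathbf y+\mathbf A\tilde{\mathbf x})\|_2^2$.

**Output:** $\hat{\mathbf x}$.

---

Write $\hat R(\mathbf x)=\|\mathbf A\mathbf x-\mathbf y\|_2^2/m$ and $\|\mathbf v\|_m^2=\|\mathbf A\mathbf v\|_2^2/m$. The second stage minimizes

$$F(\mathbf x)=\hat R(\mathbf x)-\hat R(\tilde{\mathbf x})+\|\mathbf x-\tilde{\mathbf x}\|_m^2 .\tag{4}$$

This is a proximal variant of the star step [10]. As in [13], a quadratic term absorbs the sampling error.

The exponent $2/3$ has a simple informal explanation. Suppose two portfolios with disjoint supports fit equally well and their returns are at distance $\delta$. Choosing the wrong one costs about $\delta/\sqrt m$. Their midpoint gains about $\delta^2$, but needs $2S$ assets. With fewer, one can shift a weight $\eta$ to only part of the second portfolio. This gains about $\eta\delta^2$ and adds variance of order $\eta^2$, so the best gain has order $\delta^4$. The maximum of $\delta/\sqrt m-\delta^4$ has order $m^{-2/3}$.

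### 2.2. Excess risk of Algorithm 1

We may assume $S\le K\le2S$. Put

$$r=K-S,\qquad q=2S-K,\qquad\text{so that } r+q=S .$$

Let $\mathbf x^*$ minimize $R$ on $\mathcal C_S$. The first lemma is a form of Maurey's bound, obtained by the pairwise merging used in survey sampling [15].

**Lemma 1.** Let $\mathbf u\in\mathcal C_s$ and $1\le j\le s$. There is a random $\mathbf U\in\mathcal C_j$ with $\mathbb E\mathbf U=\mathbf u$ and $\mathbb E(\mathbf a^T(\mathbf U-\mathbf u))^2\le4(1/j-1/s)$ for every fixed $\mathbf a\in[-1,1]^n$.

**Proof.** See Appendix A.

Two portfolios of $S$ assets that share $q$ assets can be mixed freely within $\mathcal C_K$. To exploit this, for each set $I$ of $q$ indices let $\mathbf x_I$ minimize $R$ over

$$\{\mathbf x\in\Delta:|\operatorname{supp}(\mathbf x)\cup I|\le S\},$$

with $\mathbf x_\emptyset=\mathbf x^*$. These vectors do not depend on the sample. For $\vartheta>0$, define

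$$Z(\mathbf x,\mathbf x')=(R-\hat R)(\mathbf x)-(R-\hat R)(\mathbf x'),\qquad \rho=\frac{S\log(en/S)+\vartheta}m,\qquad \rho'=\frac{q\log(en/q)+\vartheta}m .$$

Set $\rho'=0$ if $q=0$. In all cases $\rho'\le\rho$.

**Lemma 2.** With probability at least $1-e^{-\vartheta}$, for all $\mathbf x\in\mathcal C_{2S}$, $\mathbf x'\in\mathcal C_S$ and $|I|=q$,

$$|Z(\mathbf x,\mathbf x')|\le C\big(\|\mathbf x-\mathbf x'\|_m\sqrt\rho+\rho\big),\tag{5a}$$

$$|Z(\mathbf x_I,\mathbf x^*)|\le C\big(\|\mathbf x_I-\mathbf x^*\|_m\sqrt{\rho'}+\rho\big).\tag{5b}$$

**Proof.** See Appendix B.

**Theorem 1.** Let $S\le K\le 2S$. For every law on $[-1,1]^{n+1}$ and every $\vartheta>0$, with probability at least $1-e^{-\vartheta}$ the output of Algorithm 1 satisfies

$$R(\hat{\mathbf x})-R(\mathbf x^*)\le C\rho+C\min\Big\{\frac{\sqrt{q\rho'}}S,\ \Big(\frac q{rS}\Big)^{1/3}\rho'^{\,2/3}\Big\}.\tag{6}$$

The second entry is omitted if $r=0$.

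**Proof.** Work on the event of Lemma 2, and set

$$G=-F(\hat{\mathbf x}),\qquad \beta=\hat R(\mathbf x^*)-\hat R(\tilde{\mathbf x}),\qquad H=G+\beta,\qquad \delta=\|\mathbf x^*-\tilde{\mathbf x}\|_m .$$

Both $G$ and $\beta$ are nonnegative. By (5a), $Z(\hat{\mathbf x},\tilde{\mathbf x})\le\|\hat{\mathbf x}-\tilde{\mathbf x}\|_m^2+C\rho$. Hence

$$R(\hat{\mathbf x})-R(\mathbf x^*)\le C\rho-H+Z(\tilde{\mathbf x},\mathbf x^*).\tag{7}$$

We will also use the identity

$$F\big(\tilde{\mathbf x}+\eta(\mathbf u-\tilde{\mathbf x})\big)=\eta\big(\hat R(\mathbf u)-\hat R(\tilde{\mathbf x})\big)-(\eta-2\eta^2)\|\mathbf u-\tilde{\mathbf x}\|_m^2 .\tag{8}$$

*Step 1: only $q$ assets contribute to the slow term.* Extend the support of $\tilde{\mathbf x}$ to a set of size $S$, and let $I$ consist of $q$ of its elements. Then $R(\mathbf x_I)\le R(\tilde{\mathbf x})$, and the segment from $\tilde{\mathbf x}$ to $\mathbf x_I$ lies in $\mathcal C_K$. With $d=\|\mathbf x_I-\tilde{\mathbf x}\|_m$,

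$$\hat R(\mathbf x_I)-\hat R(\tilde{\mathbf x})\le Z(\tilde{\mathbf x},\mathbf x_I)\le C(d\sqrt\rho+\rho).$$

Taking $\mathbf u=\mathbf x_I$ and $\eta=1/4$ in (8) gives $d^2\le8G+C(d\sqrt\rho+\rho)$, so $d^2\le16G+C\rho$. By (5),

$$Z(\tilde{\mathbf x},\mathbf x^*)=Z(\tilde{\mathbf x},\mathbf x_I)+Z(\mathbf x_I,\mathbf x^*)\le C(d\sqrt\rho+\delta\sqrt{\rho'}+\rho)\le G/2+C\delta\sqrt{\rho'}+C\rho .$$

Therefore (7) becomes

$$R(\hat{\mathbf x})-R(\mathbf x^*)\le C\rho+C\delta\sqrt{\rho'}-H/2 .\tag{9}$$

This settles the case $q=0$. Assume now $q\ge1$.

*Step 2: a large $\delta$ forces a large $H$.* Any random $\mathbf U\in\mathcal C_K$ with mean $\mathbf u$ satisfies

$$-G\le\mathbb EF(\mathbf U)=F(\mathbf u)+2\,\mathbb E\|\mathbf U-\mathbf u\|_m^2 .$$

Use Lemma 1 to thin $\tilde{\mathbf x}+(\mathbf x^*-\tilde{\mathbf x})/4$ from $2S$ to $K$ assets. By (8), $-G\le\beta/4-\delta^2/8+4q/S^2$, so

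$$\delta^2\le8H+32q/S^2 .\tag{10}$$

If $r\ge1$, thin $\mathbf x^*$ instead, to a vector $\mathbf U\in\mathcal C_r$. Then $\tilde{\mathbf x}+\eta(\mathbf U-\tilde{\mathbf x})\in\mathcal C_K$. With $v=1/r-1/S=q/(rS)$ and $0<\eta\le1/4$, we obtain $-G\le\eta\beta-\eta\delta^2/2+8\eta^2v$. Thus $\delta^2\le2H/\eta+16\eta v$. Choose $\eta=\min\{1/4,\sqrt{H/v}\}$, or let $\eta\to0$ if $H=0$. This gives

$$\delta^2\le8H+18\sqrt{Hv}.\tag{11}$$

Insert (10) or (11) into (9). Young's inequality gives

$$C\sqrt{H\rho'}\le H/4+C'\rho,\qquad C(Hv)^{1/4}\sqrt{\rho'}\le H/4+C'v^{1/3}\rho'^{\,2/3},$$

and (6) follows. ■

### 2.3. Optimality of Algorithm 1

**Theorem 2.** There are absolute constants $c,C,C_0$ with the following property. Let $1\le S\le K\le n$ and $m\ge S^2\log(en/S)$. Assume

$$n\ge S\Big(\frac{2S}{2S-K}\Big)^{C_0}\ \text{ if }K<2S,\qquad n\ge2^{C_0}S\ \text{ if }K\ge2S .\tag{12}$$

Then

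$$c\,\Psi\le\mathcal E(S,K)\le C\,\Psi,$$

and Algorithm 1 attains the upper bound.

Condition (12) holds for every $K$ once $n\ge(2S)^{C_0+1}$. Our value of $C_0$ is large and has not been optimized.

The lower bound needs about $(n/S)^{cq}$ portfolios that are statistically hard to distinguish. In addition, no portfolio of $K$ assets may profit much by hedging among them. We obtain such a family from an expander code [16], with sampled bits added in the spirit of [17]. The analysis of fractional solutions resembles that of linear programming decoding [18].

#### 2.3.1. Construction of the assets

Fix $1\le q\le S$ and assume $n\ge S(2S/q)^{C_0}$. Put

$$\gamma=10^{-5},\quad C_1=15+256/\gamma,\quad C_0=6C_1,\quad b=\Big\lfloor\frac{\log_2(n/S)}{C_1}\Big\rfloor,\quad T=256b/\gamma .$$

Then $2^b\ge(2S/q)^5\ge32S/q$ and $c\log(en/S)\le b\le\log(en/S)$. Let $Q=2\lfloor q/8\rfloor$ if $q\ge8$, and $Q=1$ otherwise. With $D=\lfloor S/Q\rfloor$,

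$$q/8\le Q\le\lceil q/4\rceil,\qquad QD>S-q/4 .\tag{13}$$

The assets form $S$ blocks. There are $QD$ *active* blocks $B=(u,h)\in[Q]\times[D]$, and each remaining block contains a single asset. Let $\mathcal L$ be a Reed–Solomon code over $\mathbb F_{2^b}$ of length 24, dimension 15 and distance 10.

**Lemma 3.** The following objects exist.

- (a) If $Q\ge2$, there is a bipartite multigraph on $[Q]$, formed by 24 perfect matchings called colors, in which every set $U$ with $|U|\le\gamma Q$ spans at most $2|U|$ edges. For $Q=1$ we use no edges.
- (b) For $j\in[T]$, there are maps $\pi_j$ from the active blocks to $[Q]$, each taking every value $D$ times, and $\mathbb F_2$-linear maps $\lambda_{B,j}:\mathcal L\to\mathbb F_2$, with the following property. Take any $W\subseteq[Q]$ with $|W|>\gamma Q$, any nonzero $d_u\in\mathcal L$ for $u\in W$, and any $\lceil q/4\rceil$ active blocks. Then at least $\gamma Tq/16$ pairs $(B,j)$, with $B$ among these blocks, satisfy $\pi_j(B)\in W$ and $\lambda_{B,j}(d_{\pi_j(B)})=1$.

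**Proof.** See Appendix C.

An active block has one asset for every pair of a *label* in $\mathcal L$ and a string of $T$ bits. Each single-asset block has one fixed label. This uses at most $S2^{C_1b}\le n$ assets. Any further assets duplicate an existing one, and can be ignored because merging duplicates does not increase sparsity.

Let $\mathcal Z$ be the set of $z\in\mathcal L^Q$ such that $z_u$ and $z_{u'}$ have the same $j$-th symbol whenever $uu'$ is an edge of color $j$. There are at most $12Q$ edges, so $|\mathcal Z|\ge2^{3Qb}$.

For $z\in\mathcal Z$, the portfolio $\mathbf x^z\in\mathcal C_S$ puts weight $1/S$ on one asset in each block. In an active block $B=(u,h)$, this asset has label $z_u$ and bits $\lambda_{B,j}(z_{\pi_j(B)})$. We write $z_B$ for the label used in block $B$.

#### 2.3.2. Rigidity of sparse portfolios

For $\mathbf x\in\Delta$, consider the scaled weights $S\mathbf x$ in block $B$. Let $M_B$ be their total and $\mu_B$ their marginal on labels. For active blocks, let $\mu_{B,j}$ be the marginal on the $j$-th symbol of the label and $\nu_{B,j}$ the marginal on the $j$-th bit. Put $\bar\mu_u=D^{-1}\sum_h\mu_{(u,h)}$, and let $\bar\nu_{B,j}$ be the image of the measure $\bar\mu_{\pi_j(B)}$ under $\lambda_{B,j}$.

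Define $V=V_1+V_2+V_3+V_4$ by

$$V_1=\sum_B(M_B-1)^2,\qquad V_2=\sum_{u,h}\|\mu_{(u,h)}-\bar\mu_u\|_2^2,$$

$$V_3=\sum_h\sum_{j=1}^{24}\ \sum_{uu'\text{ of color }j}\|\mu_{(u,h),j}-\mu_{(u',h),j}\|_2^2,\qquad V_4=\frac1T\sum_{j=1}^T\ \sum_{B\text{ active}}\|\nu_{B,j}-\bar\nu_{B,j}\|_2^2 .$$

Then $V(\mathbf x^z)=0$ for all $z\in\mathcal Z$. For a nonnegative vector $\mu$, let $\varphi(\mu)$ be the sum of its entries other than one largest entry. The quantity $\Phi=\sum_B\varphi(\mu_B)$ measures how much $\mathbf x$ hedges between labels.

**Lemma 4.** Let $r=S-q$. Every $\mathbf x\in\mathcal C_{S+r}$ satisfies

$$\Phi\le C\Big(\sqrt{rSV/q}+SV/q\Big).$$

**Proof.** See Appendix D.

#### 2.3.3. Construction of the returns

We first realize $V$ as a variance. On $\Delta$, each of $V_1,V_2,V_3$, and each of the $T$ inner sums in $V_4$, has the form $\|\mathbf H(S\mathbf x)\|_2^2$ for a matrix $\mathbf H$. For $V_1$, this uses $1=S^{-1}\sum_BM_B$. The columns of $\mathbf H$ have $\ell_1$-norm at most $2$, $2$, $24$ and $2$, respectively. The last bound holds because $\pi_j$ takes each value $D$ times.

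Choose one of the four terms uniformly, and choose $j$ uniformly if it is $V_4$. Set $\mathbf g=\mathbf H^T\boldsymbol\xi/48$, where $\boldsymbol\xi$ consists of independent uniform signs. Then

$$|g_i|\le1/2,\qquad \mathbb E\mathbf g=0,\qquad \mathbb E(\mathbf g^T\mathbf x)^2=c_1V/S^2,\qquad c_1=1/9216 .$$

Take further independent uniform signs $\zeta_{B,l}$, one for each block and label. Fix $0<\tau\le1/2$, and put

$$\kappa=\tfrac12\sqrt{SQb/m}.$$

The assumption on $m$ gives $\kappa\le1/2$. An asset $i$ in block $B$ with label $l$ has return $a_i=g_i+\tau\zeta_{B,l}$. Under the law $P_z$, the target $y\in\{-1,1\}$ has conditional mean $\kappa S^{-1}\sum_B\zeta_{B,z_B}$ given $\mathbf g$ and $\zeta$. All variables lie in $[-1,1]$. Expanding the square shows that the risk $R_z$ satisfies

$$S^2\big(R_z(\mathbf x)-R_z(\mathbf x^z)\big)=c_1V-\tau^2\Big(S-\sum_B\|\mu_B\|_2^2\Big)+2\tau\kappa\Big(S-\sum_B\mu_B(z_B)\Big).\tag{14}$$

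Call a block *wrong* if its heaviest label, with ties broken by a fixed order, differs from $z_B$. Let $N$ be the number of wrong blocks.

**Lemma 5.** If $z$ is uniform on $\mathcal Z$ and the sample is drawn from $P_z$, then the output of any rule has $\mathbb EN\ge S/20$.

**Proof.** See Appendix E.

**Proof of Theorem 2.** For the upper bound, integrate (6) over $\vartheta$. If $q\ge1$, then (12) gives $\log(en/q)\le2\log(en/S)$. The expectation of the right side is therefore at most $C\Psi$.

For the lower bound, note that $\min_{\mathcal C_S}R_z\le R_z(\mathbf x^z)$. It suffices to bound the average of (14) from below, once for each term of $\Psi$.

*First term.* Use the construction with $q=S$ and $\tau=\kappa$, whatever the value of $K$. The right side of (14) equals

$$c_1V+\kappa^2\sum_B\|\mu_B-\mathbf e_{z_B}\|_2^2,$$

where $\mathbf e_{z_B}$ is a coordinate vector. Each wrong block contributes at least $1/2$ to the sum. By Lemma 5, $\mathcal E(S,K)\ge\kappa^2/(40S)\ge cS\ell$.

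*Second term.* Let $K<2S$ and $q=2S-K$. Since $\|\mu_B\|_2^2\ge2(M_B-\varphi(\mu_B))-1$ and $\sum_BM_B=S$,

$$S-\sum_B\|\mu_B\|_2^2\le2\Phi .$$

In a wrong block, $M_B-\mu_B(z_B)\ge M_B/2\ge(1-(M_B-1)^2)/4$. Hence $S-\sum_B\mu_B(z_B)\ge(N-V)/4$. By Lemma 4, for $\mathbf x\in\mathcal C_K$ the right side of (14) is at least

$$\frac{\tau\kappa N}2+\Big(c_1-\frac{\tau\kappa}2-\frac{C\tau^2S}q\Big)V-C\tau^2\sqrt{\frac{rSV}q}.$$

Choose $\tau=c_2\min\{\sqrt{q/S},(\kappa q/r)^{1/3}\}$, with $c_2$ a small absolute constant. The coefficient of $V$ is then at least $c_1/2$. Minimizing over $V\ge0$ leaves at least

$$\frac{\tau\kappa N}2-\frac{C\tau^4rS}q\ge\frac{\tau\kappa N}2-\frac{\tau\kappa S}{80}.$$

Lemma 5 gives $\mathcal E(S,K)\ge\tau\kappa/(80S)$. Since $\kappa\ge c\sqrt{Sq\ell}$,

$$\mathcal E(S,K)\ge c\,\frac qS\min\Big\{\ell^{1/2},\Big(\frac{S^2\ell^2}r\Big)^{1/3}\Big\}.$$

The two lower bounds together give $\mathcal E(S,K)\ge c\Psi$. ■

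For $K=S$, Algorithm 1 may return $\tilde{\mathbf x}$. Under the hypotheses of Theorem 2, the exact solution of (1) is therefore minimax optimal, up to constants, among rules that hold $S$ assets. Its worst-case excess risk has order $\sqrt\ell$, compared with $S\ell$ for the best rule holding $2S$.

### 2.4. Computational complexity

Both stages of Algorithm 1 are instances of (1), which is NP-hard in general. For fixed $S$, each can be solved through $n^{O(S)}$ convex quadratic programs.

Inexact solutions are also covered. If the stages minimize $\hat R$ and $F$ within $\varepsilon_1$ and $\varepsilon_2$, then (6) holds with $\varepsilon_1+\varepsilon_2$ added. To see this, repeat the proof with $G=-\min_{\mathcal C_K}F$ and $H=G+\max(\beta,0)$. We claim no bound on these errors for projected gradient descent.

Away from $K=2S$, the second stage needs no combinatorial search.

**Theorem 3.** Let $S<K\le2S$. Keep the exact first stage. Replace the second by $r$ Frank–Wolfe steps [19] for $F$ on $\Delta$, started at $\tilde{\mathbf x}$ and using exact line search. These steps cost $O(rmn)$ operations and return $\hat{\mathbf x}\in\mathcal C_K$. With probability at least $1-e^{-\vartheta}$,

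$$R(\hat{\mathbf x})-R(\mathbf x^*)\le C\rho+C\min\big\{\sqrt{\rho/S},\ r^{-1/3}\rho^{2/3}\big\}.$$

In particular, the expected excess risk is at most $C\Psi/\varepsilon$ when $K\le(2-\varepsilon)S$.

**Proof.** See Appendix F.

## 3. Application to sparse index tracking

### 3.1. Problem formulation

The target in Section 2.3 has a component that no portfolio can reproduce. An index, however, is often a weighted average of the available assets, with published weights. One might hope that this removes the slow rates.

Let $\mathcal E_{\rm idx}(S,K)$ be defined as in (2), with two changes. The law must satisfy $y=\mathbf a^T\mathbf w$ almost surely for some $\mathbf w\in\Delta$, and the rule is told $\mathbf w$. Only the law of the returns is unknown. Clearly $\mathcal E_{\rm idx}\le\mathcal E$.

### 3.2. Tracking error

**Theorem 4.** Fix $1\le S\le K$. For $n\ge6K$ and $m\ge\log n$, both $\mathcal E_{\rm idx}(S,K)$ and $\mathcal E(S,K)$ equal

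$$\Big(\frac{\log n}m\Big)^{\alpha},\qquad \alpha=\begin{cases}1/2,&K=S,\\ 2/3,&S<K<2S,\\ 1,&K\ge2S,\end{cases}$$

up to positive factors depending only on $S$ and $K$. Algorithm 1 attains these rates without using $\mathbf w$.

**Proof.** See Appendix G.

For example, suppose the goal is an expected squared tracking error within $\varepsilon$ of that of the best 20-asset portfolio. In the worst case, as $\varepsilon\to0$, a fund holding 20 assets needs on the order of $\varepsilon^{-2}\log n$ observations. With 21 to 39 assets it needs $\varepsilon^{-3/2}\log n$, and with 40 it needs $\varepsilon^{-1}\log n$.

## 4. Conclusion

For bounded i.i.d. data, and under the size conditions of Theorem 2, formula (3) gives the out-of-sample cost of a hard limit on the number of holdings up to absolute constants. The fast rate requires twice the sparsity of the benchmark. Every smaller positive allowance gives the exponent $2/3$. One refit to a blended target is optimal throughout.

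We have not determined the sharp dependence on $S$ and $K$ when (12) fails, or in the model of Section 3. Dependent and heavy-tailed returns also remain open.

## Appendix A. Proof of Lemma 1

While the support has size $i>j$, take its two smallest weights $p,p'$. Move their sum to the first asset with probability $p/(p+p')$, and otherwise to the second. This defines a martingale in $\Delta$.

Since $p+p'\le2/i$, the conditional variance of the increment of $\mathbf a^T\mathbf U$ is at most $4pp'\le4/i^2$. The total variance is at most $\sum_{i=j+1}^s4/i^2\le4(1/j-1/s)$. ■

## Appendix B. Proof of Lemma 2

Write $\hat{\mathbb E}$ for the sample mean and $\|\mathbf v\|_P^2=\mathbb E(\mathbf a^T\mathbf v)^2$. We use the following consequence of Bousquet's inequality [20]. Consider a separable class of centered functions, bounded by $M$ and with variances at most $\sigma^2$. With probability at least $1-e^{-t}$, the variable $Y=\sup_f|\hat{\mathbb E}f|$ satisfies

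$$Y\le2\mathbb EY+\sigma\sqrt{2t/m}+4Mt/(3m).$$

Fix $\omega\in\{a_1,\dots,a_n,y\}$ and a set of $\min(3S,n)$ indices. Let $Y$ be the supremum of $|(\mathbb E-\hat{\mathbb E})(\omega\,\mathbf a^T\mathbf v)|$ over $\mathbf v$ supported on this set with $\|\mathbf v\|_1\le2$ and $\|\mathbf v\|_P\le\sqrt\rho$.

Expand $\mathbf a^T\mathbf v$ in an $L_2(P)$-orthonormal basis of at most $3S$ functions. Cauchy–Schwarz and $|\omega|\le1$ give $\mathbb EY\le\sqrt{3S\rho/m}\le2\rho$. We may take $M=4$ and $\sigma^2=\rho$. There are at most $(en/S)^{4S}$ choices of the set and of $\omega$. So, with probability at least $1-e^{-\vartheta}/2$, we have $Y\le C\rho$ for all of them.

Scaling down the vectors with $\|\mathbf v\|_P>\sqrt\rho$ shows that, whenever $\|\mathbf v\|_0\le3S$ and $\|\mathbf v\|_1\le2$,

$$\max_\omega|(\mathbb E-\hat{\mathbb E})(\omega\,\mathbf a^T\mathbf v)|\le C(\|\mathbf v\|_P\sqrt\rho+\rho).\tag{B.1}$$

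Take $\mathbf v=\mathbf x-\mathbf x'$. The difference of the two squared losses is $(\mathbf a^T\mathbf v)(\mathbf a^T(\mathbf x+\mathbf x')-2y)$. Its second factor is a combination of the variables $\omega$ with total absolute weight 4. Hence $|Z(\mathbf x,\mathbf x')|$ is at most four times the left side of (B.1).

Likewise, $\|\mathbf v\|_P^2-\|\mathbf v\|_m^2$ is at most twice that left side. This implies

$$\|\mathbf v\|_P\le2\|\mathbf v\|_m+C\sqrt\rho ,\tag{B.2}$$

and (5a) follows.

For $q=0$, (5b) is trivial. For $q\ge1$, the loss difference between $\mathbf x_I$ and $\mathbf x^*$ is bounded by 8 and has variance at most $16\|\mathbf x_I-\mathbf x^*\|_P^2$. Apply Bernstein's inequality and a union bound over at most $(en/q)^q$ sets. With probability at least $1-e^{-\vartheta}/2$,

$$|Z(\mathbf x_I,\mathbf x^*)|\le C(\|\mathbf x_I-\mathbf x^*\|_P\sqrt{\rho'}+\rho')$$

for all $I$. Now (B.2) and $\rho'\le\rho$ give (5b). ■

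## Appendix C. Proof of Lemma 3

(a) Take 24 independent uniform perfect matchings between two sides of size $Q/2$. The probability that some set of $j\le\gamma Q$ vertices spans at least $2j$ edges is at most

$$\binom Qj\binom{24j}{2j}\Big(\frac{2j}Q\Big)^{2j}\le\Big(\frac{576e^3j}Q\Big)^j\le3^{-j}.$$

The sum over $j\ge1$ is less than one.

(b) Choose all $\pi_j$ and $\lambda_{B,j}$ independently and uniformly from the permitted maps. Put $s=\lceil q/4\rceil$, and fix $W$, the $d_u$ and the $s$ blocks. The number $X$ of successful pairs has mean $Ts|W|/(2Q)\ge\gamma Ts/2$.

Given the $\pi_j$, each pair with $\pi_j(B)\in W$ succeeds independently with probability $1/2$. For each $j$, the values $\pi_j(B)$ are sampled without replacement. By [21, Theorem 4], sampling with replacement can only increase the expectation of a convex function of the number of values in $W$. Thus the Laplace transform of $X$ is bounded by that of a binomial variable with the same mean. Chernoff's bound gives

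$$\Pr(X<\gamma Ts/4)\le e^{-\gamma Ts/16}=e^{-16bs}.$$

There are at most $2^{15bQ}\le2^{15bs}$ choices of $W$ and the $d_u$. There are at most $(4eS/q)^s\le2^{bs}$ choices of the blocks. The total failure probability is less than one. ■

## Appendix D. Proof of Lemma 4

Let $N_0$ be the number of empty blocks, so that $N_0\le V_1\le V$. If $N_0>q/2$, then $\Phi\le S\le2SV/q$ and we are done. Assume $N_0\le q/2$.

Let $k_B$ be the number of assets held in $B$ minus one, with $k_B=0$ for an empty block. Then

$$\sum_Bk_B\le r':=r+N_0,\qquad r'\le\min\{S,\ r+V\}.$$

By (13), more than $S-q/4-r-q/2=q/4$ active blocks have $k_B=0$. Below we use twice that sorting the entries of two vectors does not increase their Euclidean distance.

Order the vertices $u$ by decreasing value of the second largest entry of $\bar\mu_u$. Let $U$ consist of the first $\lfloor\gamma Q\rfloor$ vertices and $W$ of the first $\lfloor\gamma Q\rfloor+1$. Let $\sigma$ be that second largest entry at the last vertex of $W$. Split $\Phi=\Phi_{\rm in}+\Phi_{\rm out}$ according to whether the vertex of a block lies in $U$. Single-asset blocks contribute nothing.

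*Step 1: $\sigma$ is small.* For $u\in W$, let $d_u$ be the difference of the two heaviest labels of $\bar\mu_u$. If $\pi_j(B)=u\in W$ and $\lambda_{B,j}(d_u)=1$, then both entries of $\bar\nu_{B,j}$ are at least $\sigma$. If $k_B=0$, one entry of $\nu_{B,j}$ is zero. Lemma 3(b) therefore gives

$$V_4\ge\gamma q\sigma^2/16 .\tag{D.1}$$

*Step 2: vertices outside $U$.* Let $B=(u,h)$ with $u\notin U$. The number $\varphi(\mu_B)$ is the sum of the sorted entries of $\mu_B$ in positions $2,\dots,k_B+1$. The corresponding entries of $\bar\mu_u$ are at most $\sigma$. Hence

$$\varphi(\mu_B)\le k_B\sigma+\sqrt{k_B}\,\|\mu_B-\bar\mu_u\|_2 .$$

By Cauchy–Schwarz,

$$\Phi_{\rm out}\le r'\sigma+\sqrt{r'V_2}.\tag{D.2}$$

*Step 3: vertices in $U$.* For an active block $B$, form the word whose $j$-th symbol is a heaviest symbol of $\mu_{B,j}$. Then $\sum_j\varphi(\mu_{B,j})$ is the $\mu_B$-weighted sum of the Hamming distances from the labels to this word. At most one label lies within distance 4 of the word. Also, taking a marginal cannot decrease the largest entry. Therefore

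$$5\varphi(\mu_B)\le\sum_{j=1}^{24}\varphi(\mu_{B,j}),\qquad \varphi(\mu_{B,j})\le\varphi(\mu_B).\tag{D.3}$$

Consider blocks $B=(u,h)$ and $B'=(u',h)$, where $uu'$ is an edge of color $j$. Comparing sorted entries gives

$$|\varphi(\mu_{B,j})-\varphi(\mu_{B',j})|\le\chi:=\sqrt{k_B+k_{B'}}\ \|\mu_{B,j}-\mu_{B',j}\|_2 .$$

The sum of these numbers $\chi$, over all edges and all $h$, is at most $\sqrt{24r'V_3}$.

Sum the first inequality of (D.3) over the blocks with $u\in U$, and group the right side by edges.

- An edge with $u\in U$ and $u'\notin U$ contributes at most $\varphi(\mu_{B'})+\chi$.
- An edge inside $U$ contributes at most $2\min\{\varphi(\mu_B),\varphi(\mu_{B'})\}+\chi$.

For each $h$, apply Lemma 3(a) to the level sets $\{u\in U:\varphi(\mu_{(u,h)})>t\}$ and integrate over $t>0$. This shows that the minima add up to at most $2\Phi_{\rm in}$. Thus

$$5\Phi_{\rm in}\le4\Phi_{\rm in}+24\Phi_{\rm out}+\sqrt{24r'V_3}.\tag{D.4}$$

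If $U$ is empty, as it is for $Q=1$, then (D.4) is trivial.

Combining (D.1), (D.2) and (D.4), and using $r',q\le S$, we get

$$\Phi\le C\big(r'\sqrt{V/q}+\sqrt{r'V}\big)\le C\sqrt{r'SV/q}.$$

The lemma follows from $r'\le r+V$ and $\sqrt{S/q}\le S/q$. ■

## Appendix E. Proof of Lemma 5

Let $P_0$ be the law under which $y$ is an independent uniform sign. A sign with mean $t$ has Kullback–Leibler divergence at most $t^2$ from a uniform sign. Hence $\mathrm{KL}(P_z\|P_0)\le\kappa^2/S$, even if $\mathbf g$ and $\zeta$ are revealed.

The mutual information between $z$ and the output of the rule is therefore at most $m\kappa^2/S=Qb/4$ nats, which is less than $Qb$ bits. The entropy of $z$ is at least $3Qb$ bits. So its conditional entropy given the output is at least $2Qb$ bits.

Fix $h$, and let $p_{u,h}$ be the probability that block $(u,h)$ is wrong. Subadditivity of entropy and Fano's inequality give

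$$2Qb\le\sum_u(1+15b\,p_{u,h}).$$

Thus $\sum_up_{u,h}\ge Q/15$. Summing over $h$ and using (13) gives $\mathbb EN\ge QD/15\ge S/20$. ■

## Appendix F. Proof of Theorem 3

Each step costs $O(mn)$, adds at most one asset, and does not increase $F$. Define $G,\beta,H,\delta$ as in the proof of Theorem 1, for the new output. Inequality (7) still holds, and (5a) bounds the excess risk by $C\rho+C\delta\sqrt\rho-H$.

We have $F\ge0$ on $\mathcal C_S$. Thinning $\tilde{\mathbf x}+(\mathbf x^*-\tilde{\mathbf x})/4$ to $S$ assets therefore gives $\delta^2\le2\beta+32/S$.

Let $h_i$ be the gap between the value of $F$ after $i$ steps and $\min_\Delta F$. Then $h_i\le h_0\le4$. By convexity, a step of length $\eta$ towards the Frank–Wolfe vertex decreases $F$ by at least $\eta h_i-8\eta^2$. For $\eta=h_i/16$, this is $h_i^2/32\ge h_r^2/32$. Hence $G=h_0-h_r\ge rh_r^2/32$, so $h_0\le G+\sqrt{32G/r}$.

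By (8), $h_0\ge\delta^2/8-\beta/4$. It follows that $\delta^2\le C(H+\sqrt{H/r})$. Apply Young's inequality to each of the two bounds on $\delta$, as in Theorem 1. Integrating over $\vartheta$ gives the bound in expectation. ■

## Appendix G. Proof of Theorem 4

Integrating (6) gives the upper bounds. We prove the lower bounds for $\mathcal E_{\rm idx}$. Here $c_K,C_K$ denote positive constants depending only on $K$.

*The market.* Form $J=\lfloor(n-2K)/S\rfloor\ge4$ groups $G_1,\dots,G_J$ of $S$ assets each, and one group $G_0$ of $2K$ assets. Any remaining assets are duplicates. Put $\lambda=(\log J)/m$, and note that $\log J\ge c_K\log n$.

We may assume that $\lambda$ is below any prescribed $c_K$. Indeed, the minimax value is nonincreasing in $m$, and a constant lower bound at $m=\lceil C_K\log J\rceil$ covers all smaller $m\ge\log n$.

Fix $p\in[\lambda/4,1]$, and set $\kappa=\frac14\sqrt{\lambda/p}\le\frac12$. Under hypothesis $z\in[J]$, take the following independent variables:

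- uniform signs $\xi_i$, one for each asset;
- a Bernoulli variable $\chi$ with mean $p$;
- symmetric variables $\zeta_j\in\{-1,0,1\}$ for $j\in[J]$, with $\theta_j=\Pr(\zeta_j\ne0)$ equal to $1/2-\kappa$ if $j=z$ and to $1/2$ otherwise.

Put $\zeta_0=-J^{-1}\sum_{j\ge1}\zeta_j$, and let $\bar\xi_j$ be the mean of the signs in $G_j$. Define

$$a_i=\tfrac14(\xi_i-\bar\xi_j)+\tfrac12\chi\zeta_j\quad(i\in G_j),\qquad y=0 .$$

One may regard these as returns relative to the index. Let $\mathbf w$ spread weight $1/2$ uniformly over $G_0$ and weight $1/2$ uniformly over the other groups. Then $y=\mathbf a^T\mathbf w$ under every hypothesis.

Let $M_j$ be the weight that $\mathbf x$ gives to $G_j$. The risk is

$$R_z(\mathbf x)=\frac V{16}+\frac p4\sum_{j\ge1}\theta_j\Big(M_j-\frac{M_0}J\Big)^2,\qquad V=\sum_{j\ge0}\Big(\|\mathbf x_{G_j}\|_2^2-\frac{M_j^2}{|G_j|}\Big).$$

The uniform portfolio on $G_z$ has risk $p(1/2-\kappa)/4$. All terms of $V$ are nonnegative. A group that is not held in full contributes at least $M_j^2/(4K^2)$ to $V$, and $G_0$ is never held in full.

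*The testing bound.* Let $\hat\jmath\ge1$ index a heaviest group among $G_1,\dots,G_J$, and put $s=1-M_{\hat\jmath}$. Since $M_0\le s$, we have $(M_{\hat\jmath}-M_0/J)^2\ge1-4s$. Hence

$$R_z(\mathbf x)-\min_{\mathcal C_S}R_z\ge\frac V{16}-\frac{ps}2+\frac{p\kappa}4\mathbf 1\{\hat\jmath\ne z\}.\tag{G.1}$$

The divergence of the sample from the law with all $\theta_j=1/2$ is at most $4mp\kappa^2=(\log J)/4$. For uniform $z$, Fano's inequality gives $\Pr(\hat\jmath\ne z)\ge1/4$. The last term of (G.1) thus has mean at least $\sqrt{p\lambda}/64$.

*Case $K=S$.* If a group is held in full, then $s=0$. Otherwise all weight lies in at most $K$ partly held groups, and $V\ge1/(4K^3)$. With $p=1/(32K^3)$, the first two terms of (G.1) have a nonnegative sum in both cases. The expected excess risk is at least $c_K\lambda^{1/2}$.

*Case $S<K<2S$.* At most one group is held in full. The partly held groups therefore carry weight at least $s$, and $V\ge s^2/(4K^3)$. The first two terms of (G.1) add up to at least $-4K^3p^2$. Take $p=c_K\lambda^{1/3}$ with $c_K$ small. Then $\sqrt{p\lambda}/64-4K^3p^2$ is at least a positive multiple of $\lambda^{2/3}$, with a factor depending only on $K$.

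*Case $K\ge2S$.* Take $p=\lambda/4$, so that $\kappa=1/2$ and $\min_{\mathcal C_S}R_z=0$. If $M_0\ge1/(4K)$, then $R_z(\mathbf x)\ge V/16\ge c_K$. Otherwise $M_{\hat\jmath}\ge3/(4K)$ and $M_{\hat\jmath}-M_0/J\ge1/(2K)$. In that case $R_z(\mathbf x)\ge p/(32K^2)$ whenever $\hat\jmath\ne z$. The expected excess risk is at least $c_K\lambda$. ■
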